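# The Complexity of Action Maximization in Radial-Basis Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A radial-basis value function (RBVF) averages $N$ learned values, with weights that decay exponentially in the distance from the action to $N$ learned centroids. RBVFs were designed to make the greedy action of continuous-action Q-learning easy to find. We determine the worst-case cost of finding it, in unrestricted dimension and for any smoothing parameter. At fixed accuracy, and for inputs of length polynomial in $N$, the cost is $\exp(N^{\Theta(1/\log\log N)})$ on a cube and $\exp\exp(\Theta(\sqrt{\log N\log\log N}))$ when actions are unconstrained. The lower bounds assume the randomized Exponential Time Hypothesis, and hold even when an error of 99% of the value range is allowed. The algorithms rest on a new, unconditional maximum principle: some near-optimal action lies within $N^{o(1)}$ smoothing lengths of a centroid. We find the sharp form of this radius in both settings. With a Gaussian in place of the negative exponential, the problem is NP-hard.

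## Introduction

Q-learning maximizes a learned value function over actions every time it acts and every time it forms a target. In continuous control, this step largely decides which function classes are usable. Functions that are quadratic (Gu et al. 2016) or concave (Amos, Xu, and Kolter 2017) in the action are easy to maximize, but they cannot represent separated peaks.

Asadi et al. (2021) proposed RBVFs to obtain expressiveness and easy maximization together. They proved that RBVFs are universal approximators, and that in one dimension the best action is a centroid. In higher dimensions they bounded the error of the best centroid by a sum of terms $1/(1+e^{\beta\|a_1-a_i\|})$, where $a_1$ is the centroid of highest value and $\beta$ is the inverse smoothing parameter. This bound is informative when the other centroids have almost no weight at $a_1$. However, their agents use 100 centroids with $\beta$ between 0.1 and 2, and overlap between basis functions is what lets them generalize across actions. Korkmaz et al. (2025) point to this tension and return to wire fitting (Baird and Klopf 1993), which forces the maximum onto a control point by making the weights depend on the values.

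The question behind RBVFs has thus remained open. When the basis functions overlap, do the centroids still tell us where the best action is, and can any efficient algorithm find it?

We answer both parts with matching upper and lower bounds. The table assumes fixed accuracy and inputs of length polynomial in $N$.

| Action space | Distance from the centroids to a near-optimal action, in units of $1/\beta$ | Time to find one |
|---|---|---|
| $[-1,1]^d$ | $N^{\Theta(1/\log\log N)}$ | $\exp\big(N^{\Theta(1/\log\log N)}\big)$ |
| $\mathbb R^d$ | $\exp\Theta\big(\sqrt{\log N\log\log N}\big)$ | $\exp\exp\Theta\big(\sqrt{\log N\log\log N}\big)$ |

Only the lower bounds on time are conditional. They rule out every polynomial or quasi-polynomial repair of centroid search. The upper bounds show that the negative exponential nevertheless has an advantage in every dimension, one that the Gaussian lacks.

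The closest algorithmic work concerns the mode of a kernel density estimate, which is an unnormalized positive sum of kernels. Lee et al. (2021) give a quasi-polynomial approximation scheme for the Gaussian. Luo, Musco, and Widdershoven (2023) extend it to a class that includes the negative exponential. Such a sum is small far from its centers, so locating its maximum near them is immediate. An RBVF is a ratio and does not decay. Our results show that normalization makes the problem much harder, and that it separates the two kernels. Ataei (2026) proves NP-hardness for the related problem of maximizing a softmax attention head, using a query and a key that vary jointly. Here the centroids are fixed and only the action varies.

## Background

A deep RBVF maps a state to centroids $a_1,\dots,a_N\in\mathcal A\subseteq\mathbb R^d$ and values $v_1,\dots,v_N$. Maximization takes place at one state, so we drop the state and the network parameters and write

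$$Q(a):=\frac{\sum_{i=1}^N e^{-\beta\|a-a_i\|}\,v_i}{\sum_{i=1}^N e^{-\beta\|a-a_i\|}} .$$

The norm is Euclidean and $\beta>0$. We rescale so that $v_i\in[0,1]$, which makes errors fractions of the value range. An action $b\in\mathcal A$ is *$\epsilon$-optimal* if $Q(b)\ge\sup_{\mathcal A}Q-\epsilon$. Centroids may coincide. Nothing depends on this, since moving each by at most $\eta/\beta$ changes $Q$ by at most $\eta$ (Lemma 1).

Logarithms are natural unless marked otherwise. Repeating all centroids leaves $Q$ unchanged, so we assume $N\ge16$. Two functions of $N$ recur:

$$\rho_1:=N^{1/\log\log N},\qquad \rho_2:=\exp\sqrt{\log N\log\log N}.$$

A *box* is a product of closed intervals, possibly unbounded. In computational statements all data are rational, and $L$ is the input length in bits. The *randomized Exponential Time Hypothesis* (rETH; see Impagliazzo and Paturi 2001) rules out bounded-error algorithms that decide 3SAT on $\nu$ variables in time $2^{o(\nu)}$.

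## Action Maximization in RBVFs

We first ask where good actions lie. The following maximum principle makes no assumption on the dimension, the smoothing parameter, or the spacing of the centroids. All proofs appear in the Appendix.

**Theorem 1.** *For each $\epsilon\in(0,1)$ there is $C=C(\epsilon)$ such that, for every RBVF and every $a\in\mathbb R^d$:*

1. *There are a centroid $a_i$ and a point $b$ on the segment from $a$ to $a_i$ with $\beta\|b-a_i\|\le\rho_1^C$ and $Q(b)\ge Q(a)-\epsilon$.*
2. *There are a centroid $a_i$ and a point $b\in\mathbb R^d$ with $\beta\|b-a_i\|\le\rho_2^C$ and $Q(b)\ge Q(a)-\epsilon$.*

Part 1 applies to every convex action space, because the segment stays inside it. To prove it, we draw a centroid according to its weight at $a$, walk toward it, and stop at a random scale. Each scale may distort the weights badly. However, the distortions at different scales are nearly uncorrelated, and entropy limits their size, so they cancel on average.

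For part 2 we add Gaussian noise to the walk, which cancels the distortion at a single scale. This is the martingale property underlying stochastic localization (Eldan 2013; El Alaoui and Montanari 2022). In high dimension the noise would carry us far from the centroids, so we choose a scale at which only a few of its directions matter. Choosing a scale by telescoping ratios of ball masses is a familiar device in metric embedding (Fakcharoenphol, Rao, and Talwar 2004).

Neither radius can be improved beyond the constant in its exponent.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $(\mathcal A,\rho)$ be $([-1,1]^d,\rho_1)$ or $(\mathbb R^d,\rho_2)$, and fix $\beta>0$ and $\epsilon\in(0,1/2)$. For infinitely many $N$ there are a dimension $d$ and an RBVF on $\mathcal A$ with $\sup_{\mathcal A}Q\ge1-\epsilon$, such that $Q\le\epsilon$ at every action within distance $\rho^c/\beta$ of a centroid.*

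In particular, the best centroid can miss almost the whole value range. The construction surrounds centroids of value 1 with *guards* of value 0. The guards have negligible weight when seen from afar, but they dominate at every action that comes close.

We now state the main result: the cost of maximization is exponential in a power of the radius.

**Theorem 3.**

1. *For each $\epsilon\in(0,1)$ there are $C=C(\epsilon)$ and a randomized algorithm that finds an $\epsilon$-optimal action of any RBVF with probability at least $2/3$. Its running time is $(2d)^{\rho_1^C}\operatorname{poly}(L)$ on any box, and $(2d)^{\rho_2^C}\operatorname{poly}(L)$ on $\mathbb R^d$.*
2. *Assume rETH. There is an absolute constant $c>0$ such that, for every fixed $\epsilon\in(0,1)$ and rational $\beta>0$, no randomized algorithm does so in time $(2d)^{\rho_1^c}\operatorname{poly}(L)$ on $[-1,1]^d$, or in time $(2d)^{\rho_2^c}\operatorname{poly}(L)$ on $\mathbb R^d$.*

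For part 2, we use the fact that an RBVF seen from afar is a softmax of linear functions of the viewing direction. Such a softmax can encode independent sets, through the theorem of Motzkin and Straus (1965). The guards remove all nearby actions from contention.

The running times in part 1 are $\exp(L^{o(1)})$. Under rETH, the problem is therefore neither solvable in quasi-polynomial time nor NP-hard. This depends on the choice of basis function, as even a slightly larger power of the distance shows.

**Theorem 4.** *Fix $\gamma\in(1,2]$ and $\epsilon\in(0,1)$, and replace the weights in $Q$ by $e^{-\|a-a_i\|^\gamma}$. Then finding an $\epsilon$-optimal action is NP-hard, both on $[-1,1]^d$ and on $\mathbb R^d$.*

## Conclusion

In one dimension, the maximum of an RBVF is at a centroid. We found what remains of this fact in general: a near-optimal action lies within a subpolynomial distance of a centroid. That distance also governs the complexity of action maximization, which is subexponential but, under rETH, far from polynomial. A polynomial-time guarantee for the greedy step of RBF-DQN must therefore use something beyond the function class, such as low dimension or properties of trained centroids.

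## Future Work

Our results are asymptotic and concern the worst case. The algorithm is not practical, and the hard instances are much larger than the networks in current use. It would be useful to identify a regularizer that excludes guard-like configurations while allowing basis functions to overlap. We have also not determined the optimal dependence on $\epsilon$, or the complexity for powers $\gamma<1$.

## Appendix

### Proof of Theorem 1

We begin with a comparison of weighted averages.

**Lemma 1.** *Let $w,w'$ be positive weight vectors with $|\log(w_j'/w_j)|\le\eta$ on a nonempty set $S$ of indices. Let $s,s'$ be the fractions of their total weights outside $S$. The two weighted averages of $v\in[0,1]^N$ differ by at most $\eta+s+s'$.*

*Proof.* Restricting to $S$ changes the averages by at most $s$ and $s'$. On $S$, consider the weights $w_j^{1-x}(w'_j)^x$ for $x\in[0,1]$. The derivative of the average in $x$ is the covariance of $v$ and $\log(w'/w)$, whose absolute value is at most $\eta$. ∎

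In particular, $Q$ is $\beta$-Lipschitz.

Rescale and translate so that $\beta=1$ and $a=0$. We may assume $r:=\min_j\|a_j\|>0$. Put

$$u_j=\frac{a_j}{\|a_j\|},\qquad \delta_j=\|a_j\|-r,\qquad p_j=\frac{e^{-\delta_j}}{\sum_l e^{-\delta_l}},$$

so that $Q(0)=\sum_jp_jv_j$. Throughout, $0<\eta\le1/10$. We use two elementary facts:

$$\sum_jp_j\log(1/p_j)\le\log N,\qquad p\{j:\delta_j>\log(N/\eta)\}\le\eta. \tag{1}$$

For $t>0$, define

$$\phi_t(y,u)=e^{-t\|y-u\|^2/2},\quad Z_t(y)=\sum_jp_j\phi_t(y,u_j),\quad G_t(y)=\frac{\sum_jp_j\phi_t(y,u_j)v_j}{Z_t(y)}.$$

Finally, let $t(h)=r(r-h)/h$. The next lemma shows that $G_{t(h)}$ describes $Q$ at distance about $h$ from the centroids.

**Lemma 2.** *Let $E\ge\log(N/\eta)$, let $32E^3/\eta^2\le h\le r/2$, and put $t=t(h)$. Suppose that $y\in\mathbb R^d$ and $i$ satisfy $\delta_i+t\|y-u_i\|^2/2\le E$. Then $b=(r-h)y/\|y\|$ satisfies*

$$\|b-a_i\|\le2h,\qquad |Q(b)-G_t(y)|\le4\eta.$$

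*Proof.* Since $t\ge h$, we have $|\|y\|-1|\le\sqrt{2E/h}\le\eta/(4E)$. Let $\hat y=y/\|y\|$, $D_j=t\|\hat y-u_j\|^2/2$, and $\lambda_j=\delta_j+D_j$.

The identity $\|y-u_j\|^2=\|y\|\,\|\hat y-u_j\|^2+(\|y\|-1)^2$ shows that the weights in $G_t(y)$ are proportional to $e^{-\lambda'_j}$, where $\lambda'_j=\delta_j+\|y\|D_j$. Also,

$$\lambda'_i\le E,\qquad |\lambda'_j-\lambda_j|\le\frac{\eta}{4E}\lambda_j .$$

The weights in $Q(b)$ are proportional to $e^{-\lambda''_j}$, where $\lambda''_j=\|b-a_j\|-h$. By the law of cosines,

$$\|b-a_j\|^2=(h+\delta_j)^2+2h(1+\delta_j/r)D_j .$$

This lies between $h^2+2h\lambda_j$ and $(h+\lambda_j)^2$. Hence

$$\lambda_j-\frac{\lambda_j^2}{2h}\le\sqrt{h^2+2h\lambda_j}-h\le\lambda''_j\le\lambda_j .$$

Let $S=\{j:\lambda_j\le4E\}$, which contains $i$. On $S$, both $\lambda'_j$ and $\lambda''_j$ are within $\eta$ of $\lambda_j$. Off $S$, both are at least $4E-\eta$; for $\lambda''_j$ this uses monotonicity of the square-root expression. Since $\lambda'_i,\lambda''_i\le E+2\eta$, each weight vector has a fraction at most $Ne^{-3E+3\eta}\le\eta$ outside $S$. Lemma 1 gives the error $4\eta$. Finally, $\|b-a_i\|\le h+4E\le2h$. ∎

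We next show that distortions cancel across scales.

**Lemma 3.** *Let $K\ge2$, and let $t_0,\dots,t_K>0$ satisfy $t_{k+1}\le t_k/8$. Then*

$$\frac1K\sum_{k=0}^{K-1}\sum_ip_iG_{t_k}(u_i)\ \ge\ Q(0)-\Big(\frac3{\sqrt K}+\frac{8\log N}{K\log K}\Big)^{1/2}.$$

*Proof.* Let $M=K^{1/4}$. Call $i$ *$k$-regular* if $Z_{t_{k+1}}(u_i)\le MZ_{t_k}(u_i)$. We have

$$p_i\le Z_{t_0}(u_i)\le\dots\le Z_{t_K}(u_i)\le1,$$

so $i$ is irregular for at most $\log(1/p_i)/\log M$ values of $k$. Define

$$f_k(y)=\sum_{i\ k\text{-regular}}\frac{p_i\,\phi_{t_k}(y,u_i)}{Z_{t_k}(u_i)},\qquad \bar f=\frac1K\sum_{k=0}^{K-1}f_k,$$

and write $\mathbf Ef=\sum_jp_jf(u_j)$. Then $\mathbf Ef_k$ is the mass of the $k$-regular indices. By (1),

$$\mathbf Ef_k\le1,\qquad \mathbf E\bar f\ge1-\frac{\log N}{K\log M}. \tag{2}$$

*Each $f_k$ is Lipschitz.* Write $t=t_k$. The inequality $\|u_i-u_j\|^2\le2\|u_i-y\|^2+2\|y-u_j\|^2$ gives, for $k$-regular $i$ and every $y$,

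$$MZ_t(u_i)\ge Z_{t/8}(u_i)\ge\phi_{t/4}(y,u_i)\,Z_{t/4}(y).$$

Since $x\le e^{x^2/4}$, we also have

$$\sqrt t\,\|y-u\|\,\phi_t(y,u)\le\phi_{t/2}(y,u). \tag{3}$$

Therefore

$$\|\nabla f_k(y)\|\le\sqrt t\sum_{i\ k\text{-regular}}\frac{p_i\phi_{t/2}(y,u_i)}{Z_t(u_i)}\le M\sqrt t\sum_i\frac{p_i\phi_{t/4}(y,u_i)}{Z_{t/4}(y)}=M\sqrt t .$$

*Correlations decay.* For $k$-regular $i$, let $\pi_{ij}=p_j\phi_{t_k}(u_i,u_j)/Z_{t_k}(u_i)$, a probability vector in $j$. By (3),

$$\sum_j\pi_{ij}\|u_i-u_j\|\le\frac{Z_{t_k/2}(u_i)}{\sqrt{t_k}\,Z_{t_k}(u_i)}\le\frac M{\sqrt{t_k}} .$$

For $l\ge k$, the function $f_l$ is nonnegative and $M\sqrt{t_l}$-Lipschitz, so

$$\mathbf E[f_kf_l]=\sum_{i\ k\text{-regular}}p_i\sum_j\pi_{ij}f_l(u_j)\le\mathbf Ef_l+M^2\sqrt{t_l/t_k}\le1+M^28^{-(l-k)/2}.$$

Summing gives $\mathbf E\bar f^2\le1+3M^2/K$. Together with (2),

$$\mathbf E(\bar f-1)^2\le\frac{3M^2}K+\frac{2\log N}{K\log M}=\frac3{\sqrt K}+\frac{8\log N}{K\log K}.$$

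Dropping the irregular terms shows that the left side of the lemma is at least $\sum_jp_j\bar f(u_j)v_j\ge Q(0)-\mathbf E|\bar f-1|$. Cauchy–Schwarz finishes the proof. ∎

**Proof of part 1.** Let $\eta=\epsilon/10$, $E=\log(N/\eta)$, and $K=\lceil C_0\log N/\log\log N\rceil$ with $C_0\ge2$. Then $K\ge C_0$ and $\log K\ge\frac12\log\log N$. So a large $C_0=C_0(\epsilon)$ makes the error in Lemma 3 at most $\eta$.

Put $h_k=8^k\cdot32E^3/\eta^2$, so that $2h_K\le\rho_1^{C(\epsilon)}$. If $r\le2h_K$, take $b=a$. Otherwise apply Lemma 3 with $t_k=t(h_k)$. By (1), there are $k$ and $i$ with $\delta_i\le E$ and $G_{t_k}(u_i)\ge Q(0)-2\eta$. Lemma 2, with $y=u_i$, shows that $b=(r-h_k)u_i$ has $\|b-a_i\|\le2h_K$ and $Q(b)\ge Q(0)-6\eta$. This point lies on the required segment. ∎

**Proof of part 2.** Set

$$\eta=\epsilon/14,\quad M=\rho_2,\quad \Lambda=\sqrt{8\log(N/\eta)},\quad \mu=\eta/\Lambda,\quad \Gamma=6\Lambda/\mu,$$

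$$K=\Big\lceil\frac{\log N}{\eta\log M}\Big\rceil,\quad E=\log(N/\eta)+M/\eta,\quad h_k=\Gamma^{2k}\cdot32E^3/\eta^2 .$$

Since $\log\Gamma=O_\epsilon(\log\log N)$, we have $2h_K\le\rho_2^{C(\epsilon)}$. As before, we may assume $r>2h_K$. Put $t_k=t(h_k)$.

*Choosing a scale.* Let $m_j(x)=p\{l:\|u_l-u_j\|\le x\}$. Call $j$ *tame* at scale $k$ if

$$m_j\big(3\Lambda/\sqrt{t_k}\big)\le M\,m_j\big(\mu/(2\sqrt{t_k})\big).$$

Since $t_{k+1}\le t_k/\Gamma^2$, the larger radius at scale $k$ is at most the smaller radius at scale $k+1$. Thus $j$ fails to be tame at no more than $\log(1/p_j)/\log M$ scales. By (1), there is $k<K$ at which the indices that are not tame have mass at most $\eta$. Fix this $k$, and put $t=t_k$ and $z_j=\sqrt t\,u_j$.

Let $S_i$ consist of $i$ and all tame $j$ with $\|z_j-z_i\|\le\Lambda$. Among its tame members, choose a maximal family whose points $z_j$ are more than $\mu$ apart. The closed balls $B(z_j,\mu/2)$ of this family are disjoint, and

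$$B(z_j,\mu/2)\subseteq B(z_i,2\Lambda)\subseteq B(z_j,3\Lambda).$$

Each therefore carries at least a $1/M$ fraction of the mass of $B(z_i,2\Lambda)$, so the family has at most $M$ members. Let $V_i$ be the span of their vectors $z_j-z_i$. Then $\dim V_i\le M$, and $z_j-z_i$ is within $\mu$ of $V_i$ for every $j\in S_i$.

*Adding noise.* Draw $I\sim p$ and an independent standard Gaussian $g\in\mathbb R^d$. Write $\Psi(g)=G_t(u_I+g/\sqrt t)$. Its weights are proportional to

$$w_j(g)=p_j\exp\big(\langle g,z_j-z_I\rangle-\|z_j-z_I\|^2/2\big).$$

After normalization, these weights form the posterior distribution of $I$ given $z_I+g$. A fresh draw $J$ from this posterior has marginal law $p$, so $\mathbf E\Psi(g)=Q(0)$.

Let $\varphi_i$ be the density of $z_i+g$. Then

$$\Pr(I=i,J=j)=\int\frac{p_i\varphi_i\,p_j\varphi_j}{\sum_lp_l\varphi_l}\le\sqrt{p_ip_j}\int\sqrt{\varphi_i\varphi_j}=\sqrt{p_ip_j}\,e^{-\|z_i-z_j\|^2/8}.$$

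Hence $\Pr(\|z_I-z_J\|>\Lambda)\le Ne^{-\Lambda^2/8}=\eta$. If $s(g)$ denotes the fraction of $w(g)$ outside $S_I$, then

$$\mathbf Es(g)=\Pr(J\notin S_I)\le2\eta .$$

*Removing most of the noise.* Let $P$ be the orthogonal projection onto $V_I$, and let $g'=2Pg-g$. The pairs $(I,g)$ and $(I,g')$ have the same law. Let $\mathcal E$ be the event that

$$\delta_I\le\log(N/\eta),\qquad \|Pg\|^2\le M/\eta,\qquad |\langle g-Pg,z_j-z_I\rangle|\le\eta\ \text{ for all }j\in S_I .$$

The first two conditions each fail with probability at most $\eta$, by (1) and Markov's inequality. The third fails with probability at most $2Ne^{-\eta^2/(2\mu^2)}\le\eta$.

For every $j$, we have $w_j(Pg)=\sqrt{w_j(g)w_j(g')}\le(w_j(g)+w_j(g'))/2$. On $\mathcal E$, and for $j\in S_I$, the weight $w_j(Pg)$ is within a factor $e^\eta\le2$ of both $w_j(g)$ and $w_j(g')$. So on $\mathcal E$, the ratio $U$ of weight outside $S_I$ to weight inside satisfies $U(Pg)\le U(g)+U(g')$. The map $U\mapsto U/(1+U)$ is increasing and subadditive, which gives $s(Pg)\le s(g)+s(g')$.

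By Lemma 1, $|\Psi(Pg)-\Psi(g)|\le\eta+2s(g)+s(g')$ on $\mathcal E$. Consequently,

$$\mathbf E[\Psi(Pg)\mathbf 1_{\mathcal E}]\ge Q(0)-3\eta-\eta-6\eta .$$

Some outcome in $\mathcal E$ thus has $\Psi(Pg)\ge Q(0)-10\eta$. Lemma 2 applies to $y=u_I+Pg/\sqrt t$ and $i=I$. It yields $b$ with $\|b-a_I\|\le2h_K$ and $Q(b)\ge Q(0)-14\eta$. ∎

### Proof of Theorem 2

Fix integers $q\ge2$ and $T,K\ge1$, and put

$$n=4^{8Tq^2},\qquad \sigma_k=4Tq^k,\qquad H_k=4Tq^{2k},\qquad H=H_K .$$

Take orthonormal vectors $e_{k,i}$, for $1\le k\le K$ and $1\le i\le n$, in a Euclidean space that may have further dimensions. Let $\bar e_k=n^{-1/2}\sum_ie_{k,i}$.

The *leaves* are the $n^K$ points $\tau=\sum_k\sigma_ke_{k,i_k}$. Each leaf has three *guards* at each level $k$:

$$\tau-\sigma_ke_{k,i_k},\qquad \tau+\sigma_ke_{k,i_k},\qquad \tau+\sigma_k\bar e_k .$$

Guards are counted with multiplicity, so there are $3Kn^K$ of them. All leaves and guards have nonnegative rational coordinates and norm at most $3\sigma_K$.

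**Lemma 4.** *Let $x$ be a point. Suppose that either (a) $\langle x,e_{k,i}\rangle\ge0$ for all $k,i$, or (b) $\sqrt n\ge8q^{2K}$. Then*

$$\sum_{\text{leaves }\tau:\ \|x-\tau\|\le H}e^{-\|x-\tau\|}\ \le\ 2e^{-T}\sum_{\text{guards }\omega}e^{-\|x-\omega\|}.$$

*Proof.* Write $\kappa(y)=e^{-\|x-y\|}$. Assign each leaf in the left sum to the least $k\ge1$ with $\|x-\tau\|\le H_k$.

Fix $k$, and fix the indices $i_l$ for $l\ne k$. This determines a group of $n$ leaves $\tau_i=c+\sigma e_i$, where $\sigma=\sigma_k$, $e_i=e_{k,i}$, and $c$ is orthogonal to every $e_i$. Their level-$k$ guards have total weight

$$\Omega=n\kappa(c)+\sum_i\kappa(c+2\sigma e_i)+\sum_i\kappa(\tau_i+\sigma\bar e_k).$$

Call $i$ *active* if $\tau_i$ is assigned to $k$. It suffices to show that the active leaves have total weight at most $2e^{-T}\Omega$, and then to sum over groups and levels. Assume some index is active, and put

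$$d_i=\|x-\tau_i\|,\qquad \xi_i=\langle x,e_i\rangle,\qquad X=\{i:\xi_i>\sigma/4\}.$$

*Active indices outside $X$.* Here $d_i^2-\|x-c\|^2=\sigma^2-2\sigma\xi_i\ge\sigma^2/2$. Hence $d_i-\|x-c\|\ge\sigma^2/(4H_k)=T$. These leaves have total weight at most $e^{-T}n\kappa(c)\le e^{-T}\Omega$.

*Active indices in $X$, when $|X|\le8\sqrt n$.* By the parallelogram law,

$$\frac{\|x-c\|+\|x-c-2\sigma e_i\|}2\le\sqrt{d_i^2+\sigma^2}\le d_i+2Tq^2 .$$

The last step uses $\sigma_1\le2Tq^2$ if $k=1$, and $\sigma^2/(2d_i)\le\sigma_k^2/(2H_{k-1})=2Tq^2$ otherwise. Thus

$$\kappa(\tau_i)\le e^{2Tq^2}\sqrt{\kappa(c)\,\kappa(c+2\sigma e_i)}.$$

By Cauchy–Schwarz and the arithmetic–geometric mean inequality, these leaves have total weight at most

$$e^{2Tq^2}\sqrt{|X|/n}\;\frac\Omega2\le\sqrt2\,(e^2/16)^{Tq^2}\,\Omega\le e^{-T}\Omega .$$

*Active indices in $X$, when $|X|>8\sqrt n$.* Since some index is active, $\|x-c\|\le H_k+\sigma\le2\sigma q^K$. It follows that $|X|\le64q^{2K}$, so this case cannot occur under (b).

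Under (a), we have $\sum_j\xi_j>2\sigma\sqrt n$, and hence $\langle x-\tau_i,\bar e_k\rangle\ge\sigma$. Therefore $\|x-\tau_i-\sigma\bar e_k\|^2\le d_i^2-\sigma^2$. The third guard of an active leaf is thus closer to $x$ than the leaf by at least $\sigma^2/(2H_k)\ge T$. Again these leaves have total weight at most $e^{-T}\Omega$. ∎

**Parameters.** Given a large integer $m$, let $K$ be least with $q^K\ge2m$, and choose $q$ and $T$ as follows.

- For the cube, take $q=2$ and $T=\lceil2\log_2K\rceil$. Then $n=(\log m)^{O(1)}$ and $K\log n=O(\log m\log\log m)$.
- For $\mathbb R^d$, take $q=\lceil(\log m)^{1/4}\rceil$ and $T=\lceil(\log m)^{1/2}\rceil$. Then $m^5\le\sqrt n\le m^{O(1)}$ and $K\log n=O(\log^2m/\log\log m)$. Condition (b) holds because $q^K\le2mq$.

In both cases $T\to\infty$, $K2^{-T}\to0$, and $H\ge16m^2$. The number $\Delta:=2m+3\sigma_K$ is polynomially bounded in $m$. Our instances will have $n^K\le N\le m^{O(1)}n^K$. With $\rho=\rho_1$ for the cube and $\rho=\rho_2$ for $\mathbb R^d$, this gives

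$$\rho\le m^{C_1}\quad\text{for an absolute constant }C_1. \tag{4}$$

**Fitting an instance into the cube.** We build each instance with $\beta=1$, together with a witness action of high value. The centroids and the witness will have norm at most $\Delta^2$ and nonnegative $e_{k,i}$ coordinates.

Given $\beta$, let $D=\lceil\Delta^2/\beta\rceil$. Realize each basis vector as $1/D$ times the indicator of its own block of $D^2$ coordinates in $\mathbb R^d$. Let $a_\circ$ equal $-1$ on the blocks of the $e_{k,i}$ and $0$ elsewhere, and identify a point $x$ with the action $a_\circ+x/\beta$. This preserves all weights and places the centroids and the witness in $[-1,1]^d$. Every action in the cube then satisfies (a). For fixed $\beta$, the dimension is polynomial in $m$.

Thus, in both settings, Lemma 4 applies at every action.

**The view from afar.** If $\|\theta\|=1$, $h>0$, and $h\ge2\|b\|$, then splitting $b$ into components parallel and orthogonal to $\theta$ gives

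$$0\le\|h\theta-b\|-\big(h-\langle\theta,b\rangle\big)\le\|b\|^2/h. \tag{5}$$

**Proof of Theorem 2.** Place $2^T$ centroids of value 1 at each leaf, and one centroid of value 0 at each guard. The witness is $\Delta^2\theta$, where $\theta$ is an additional basis vector. By (5), all weights there are within a factor $e$ of each other, so $Q\ge1-3eK2^{-T}=1-o(1)$.

The set of centroids has diameter at most $6\sigma_K\le H/2$. An action within $H/2$ of a centroid is therefore within $H$ of every leaf. At such an action, Lemma 4 gives $Q\le2(2/e)^T=o(1)$. By (4), $H/2\ge\rho^{1/C_1}$. ∎

### Proof of Theorem 3

The algorithm searches the neighborhoods supplied by Theorem 1. It uses the perceptron covering argument of Zhang (2002) and randomized rounding (Raghavan and Thompson 1987).

**Lemma 5.** *Let $\beta=1$, let $\mathcal A$ be a box containing the centroids, let $\eta\in(0,1/10]$ be rational, and let $R\ge\log(N/\eta)$ be an integer. There is a randomized algorithm that runs in time $(2d)^{(R/\eta)^{O(1)}}\operatorname{poly}(L)$ and outputs $b\in\mathcal A$ with the following guarantee. For each $x\in\mathcal A$ within $R$ of a centroid, $Q(b)\ge Q(x)-6\eta$ with probability at least $2/3$.*

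*Proof.* The algorithm tries all possibilities for each guess below. Guess the centroid near $x$ and translate it to the origin, so that $\|x\|\le R$. Put

$$S=\{j:\|a_j\|\le4R\},\qquad \zeta=\eta^2/12,\qquad s=\zeta/(8R^2).$$

We look for $y\in\mathcal A$ with

$$\|x\|-6s\le\|y\|\le\|x\|,\qquad |\langle y-x,a_j\rangle|\le3\zeta\ \text{ for all }j\in S. \tag{6}$$

For such a $y$ and $j\in S$, the squared distances from $x$ and $y$ to $a_j$ differ by at most $12sR+6\zeta\le\eta^2$. So the distances differ by at most $\eta$. At both points, the indices outside $S$ carry a fraction at most $Ne^{-2R}\le\eta$ of the weight. Lemma 1 then gives $Q(y)\ge Q(x)-3\eta$.

*Matching inner products.* Start with $z=0$. While some $j\in S$ has $|\langle x-z,a_j\rangle|>\zeta$, add $\pm\zeta a_j/(16R^2)$ to $z$, with the sign of that inner product. Each step lowers $\|x-z\|^2$ by at least $\zeta^2/(16R^2)$. The final $z$ is therefore one of at most $(2N+1)^{16R^4/\zeta^2}$ vectors that can be listed without knowing $x$. Guess it.

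Also guess a point $c\in2s\mathbb Z^d$ nearest to $x$. It has at most $R^2/s^2$ nonzero coordinates, each of magnitude at most $R+s$. Write $\mathcal A\cap(c+[-s,s]^d)=\prod_k[l_k,u_k]$. Let $\mathcal Y$ be the polytope of points $y$ in this small box with $|\langle y-z,a_j\rangle|\le\zeta$ for all $j\in S$. Guesses that make $\mathcal Y$ empty are discarded. For the correct guesses, $x\in\mathcal Y$.

*Matching the norm.* By convex quadratic programming, compute the point $y^-\in\mathcal Y$ of least norm. Then $\|y^-\|\le\|x\|$. The function

$$\psi(y)=\|y\|^2+\sum_k(u_k-y_k)(y_k-l_k)$$

is affine. It is at least $\|y\|^2$ on the small box, with equality at the vertices. By linear programming, compute a maximizer $y^0$ of $\psi$ on $\mathcal Y$, and let $\psi_0=\psi(y^0)\ge\|x\|^2$.

Round each coordinate of $y^0$ independently to $l_k$ or $u_k$, preserving its mean, to obtain $y^+$. Then $\|y^+\|^2=\psi(y^+)$ has mean $\psi_0$ and variance

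$$\sum_k(l_k+u_k)^2(u_k-y^0_k)(y^0_k-l_k)\le8s^2\|y^0\|^2+8s^2(\psi_0-\|y^0\|^2)=8s^2\psi_0 .$$

Here we used $(l_k+u_k)^2\le8(y_k^0)^2+8s^2$ and $(u_k-y_k^0)(y_k^0-l_k)\le s^2$.

By Chebyshev's inequality, $\|y^+\|^2\ge\psi_0-6s\sqrt{\psi_0}$ with probability at least $7/9$. In that case $\|y^+\|\ge\|x\|-6s$. By Hoeffding's inequality, $|\langle y^+-y^0,a_j\rangle|\le\zeta$ for all $j\in S$, except with probability at most $2Ne^{-2R^2}\le1/9$. When both events hold, continuity of the norm gives a point satisfying (6) on the segment from $y^-$ to $y^+$.

*Output.* The segment has length at most $2s\sqrt d$, so $d+1$ equally spaced points cover it to within $2s\le\eta$. Evaluate $Q$ to accuracy $\eta$ at these points for every guess, and return the best. Since $Q$ is 1-Lipschitz, the total loss is at most $6\eta$. Since $\log N\le R$, there are $(2d)^{(R/\eta)^{O(1)}}$ guesses. ∎

**Proof of part 1.** Rescale so that $\beta=1$. By Theorem 1, some $\epsilon/2$-optimal action lies within $\rho^{C'(\epsilon)}$ of a centroid, where $\rho=\rho_1$ for a box and $\rho=\rho_2$ for $\mathbb R^d$. Apply Lemma 5 with a fixed rational $\eta\le\epsilon/12$. Because $\rho\ge\log N$, we may take $R=\rho^{O_\epsilon(1)}$. ∎

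For part 2 we use two published results. Let $\alpha$ be the independence number of a graph with $m$ vertices and adjacency matrix $A$.

- For every $X\in\mathbb R^m_{\ge0}$, we have $X^\top(I+A)X\ge(\sum_iX_i)^2/\alpha$ (Motzkin and Straus 1965).
- It is NP-hard to distinguish YES graphs, with $\alpha\ge m^{0.9}$, from NO graphs, with $\alpha\le m^{0.1}$ (Håstad 1999; Zuckerman 2007).

Take new orthonormal vectors $\mathbf f_0,\dots,\mathbf f_m$, orthogonal to all $e_{k,i}$, and put $W=\lceil\sqrt m\rceil$. Let $\mathcal P=\{m\mathbf f_i:1\le i\le m\}$. Let the multiset $\mathcal N$ contain $W$ copies of $0$, and the point $m(\mathbf f_i+\mathbf f_j)$ for each ordered pair with $(I+A)_{ij}=1$. Define

$$F(\theta)=\sum_{b\in\mathcal P}e^{\langle\theta,b\rangle},\qquad B(\theta)=\sum_{b\in\mathcal N}e^{\langle\theta,b\rangle}.$$

**Lemma 6.** *Let $m$ be large. For a NO graph, $F(\theta)/B(\theta)\le m^{-0.2}$ for all $\theta$. For a YES graph, $F(\theta)/B(\theta)\ge m^{0.2}/5$ for some unit vector $\theta$ in the span of $\mathbf f_0,\dots,\mathbf f_m$.*

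*Proof.* With $X_i=e^{m\langle\theta,\mathbf f_i\rangle}$, we have $F=\sum_iX_i$ and

$$B=W+X^\top(I+A)X\ge W+F^2/\alpha\ge2F\sqrt{W/\alpha}.$$

This proves the first claim.

For the second, set $X_i=\sqrt{W/\alpha}\le1$ on a maximum independent set, and $X_i=m^{-2}$ elsewhere. Then $F\ge\sqrt{\alpha W}$ and $B\le2W+1$, so $F/B\ge\frac13\sqrt{\alpha/W}\ge m^{0.2}/5$. The corresponding $\theta$ has norm at most $2\log m/\sqrt m\le1$. Add a multiple of $\mathbf f_0$ to make it a unit vector. ∎

**Proof of part 2.** Use the leaves, guards, parameters, and embedding from the proof of Theorem 2. The centroids are:

- $2^T$ copies of $b+\tau$ with value 1, for each $b\in\mathcal P$ and leaf $\tau$;
- $2^T$ copies of $b+\tau$ with value 0, for each $b\in\mathcal N$ and leaf $\tau$;
- one copy of $b+\omega$ with value 0, for each $b\in\mathcal P$ and guard $\omega$.

All have norm at most $\Delta$.

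*YES graphs.* The witness is $x=\Delta^2\theta$, with $\theta$ from Lemma 6. This $\theta$ is orthogonal to all leaves and guards. By (5), a centroid $b+\tau$ or $b+\omega$ has weight between $1/e$ and $1$ times $e^{-\Delta^2+\langle\theta,b\rangle}$. The ratio of value-0 weight to value-1 weight is therefore at most

$$e\big(B(\theta)/F(\theta)+3K2^{-T}\big)=o(1).$$

Hence $Q(x)=1-o(1)$.

*NO graphs.* Let $x$ be any action. Call a leaf *far* if $\|x-\tau\|\ge4m^2$. For a far leaf, apply (5) with $h\theta=x-\tau$ and $\|b\|\le2m$. By Lemma 6, the value-1 centroids attached to this leaf weigh at most $em^{-0.2}$ times as much as its centroids $b+\tau$ with $b\in\mathcal N$. So far leaves contribute at most $em^{-0.2}$ to $Q(x)$.

For every other leaf and every $b\in\mathcal P$, we have $\|x-b-\tau\|\le5m^2\le H$. Apply Lemma 4 at $x-b$, which has the same $e_{k,i}$ coordinates as $x$, and sum over $b\in\mathcal P$. These leaves contribute at most $2(2/e)^T$ to $Q(x)$. Hence $\sup_{\mathcal A}Q=o(1)$.

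*Running time.* For fixed $\epsilon<1$ and large $m$, evaluating $Q$ at an $\epsilon$-optimal action distinguishes the two cases. The instance has dimension $m^{O(1)}$ and can be written down in time $\exp(O(\log^2m))$. By (4), an algorithm with running time $(2d)^{\rho^c}\operatorname{poly}(L)$ would decide the graph problem in time $\exp(O(m^{cC_1}\log m))$.

A 3SAT instance with $\nu$ variables reduces to the graph problem with $m\le\nu^{C_2}$, for an absolute constant $C_2$. Taking $c=1/(2C_1C_2)$ would decide 3SAT in time $2^{o(\nu)}$, contradicting rETH. ∎

### Proof of Theorem 4

For $\|b\|\le1$ and every $x$,

$$0\le\|x-b\|^\gamma-\|x\|^\gamma+\gamma\|x\|^{\gamma-2}\langle x,b\rangle\le6,$$

where the inner-product term is read as $0$ at $x=0$. The lower bound is convexity of $\|\cdot\|^\gamma$. For $\|x\|\ge1$, concavity of $s\mapsto s^{\gamma/2}$ bounds the expression by $\frac\gamma2\|x\|^{\gamma-2}\|b\|^2\le1$. For $\|x\|<1$, it is at most $4+2$.

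Place centroids of value 1 at $\mathcal P/(2m)$ and centroids of value 0 at $\mathcal N/(2m)$. Then $Q(x)/(1-Q(x))$ is within a factor $e^6$ of $F(\theta)/B(\theta)$, where $\theta=\gamma\|x\|^{\gamma-2}x/(2m)$. Because $\gamma>1$, every unit vector $\theta$ arises from some $x$ with $\|x\|\le(2m)^{1/(\gamma-1)}$.

By Lemma 6, $\sup Q=1-o(1)$ for YES graphs and $\sup Q=o(1)$ for NO graphs. Spreading each basis vector over a polynomially large block of coordinates, as above, places the centroids and the witness in the cube. The reduction takes polynomial time, which proves the theorem. ∎
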